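\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx,enumerate,mathpazo}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{example}[equation]{Example}
\newtheorem{remark}[equation]{Remark}

\newcommand{\define}[1]{\emph{\textbf{#1}}}
\newcommand{\FinPS}{\mathbf{FinPS}}
\newcommand{\BR}{\mathbb{BR}_{\ge0}}
\newcommand{\bloom}{\mathord{\rotatebox[origin=c]{180}{$!$}}}
\newcommand{\shriek}{\mathord{!}}
\newcommand{\xstoch}[1]{\overset{#1}{\rightsquigarrow}}

\title{A short proof of the characterization of\\ conditional information loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

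\begin{document}
\maketitle

\begin{abstract}
Fullwood and Parzygnat proved that, up to scale, conditional information loss is the only non-negative, semi-functorial, convex linear, continuous function of stochastic maps between finite probability spaces that vanishes on maps out of the one-point space. Their proof relies on the Baez--Fritz--Leinster theorem, and through it on Faddeev's theorem. We give a short proof that assumes neither. Its main step is an induction in which $n$ points are split into a power of two and a remainder. The same argument shows that, without the vanishing condition, the solutions are exactly the non-negative combinations of conditional information loss and conditional entropy.
\end{abstract}

{\renewcommand{\thefootnote}{}%
\footnotetext{\emph{2020 Mathematics Subject Classification.} Primary 94A17; Secondary 39B22, 18A05.}%
\footnotetext{\emph{Key words and phrases.} Chain rule; conditional entropy; Faddeev's theorem; information loss; stochastic map.}}

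\tableofcontents

\section{Introduction}

A stochastic map $(X,p)\xstoch{f}(Y,q)$ between finite probability spaces is a noisy channel with input distribution $p$ and output distribution $q$. Its conditional information loss and its conditional entropy are
\[
K(f)=H\big(\vartheta(f)\big)-H(q)
\qquad\text{and}\qquad
H(f|p)=H\big(\vartheta(f)\big)-H(p),
\]
where $\vartheta(f)$ is the joint distribution of input and output and $H$ is Shannon entropy. The main theorem of Fullwood and Parzygnat~\cite[Theorem~8.1]{FP} identifies the non-negative multiples of $K$ as the only functions $F$ with the following properties.
\begin{enumerate}
\itemsep0pt
\setcounter{enumi}{-1}
\item \underline{\smash{Positivity}}: $F$ takes values in $[0,\infty)$.
\item \underline{\smash{Semi-functoriality}}: $F(g\circ f)=F(g)+F(f)$ whenever the input and output of the composite together determine the intermediate value.
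\item \underline{\smash{Convex linearity}}: when one of several channels is selected at random, the value of $F$ is the average of its values on those channels.
\item \underline{\smash{Continuity}}: $F$ varies continuously with the channel and the input distribution.
\item \underline{\smash{Blooming}}: $F$ vanishes on every map out of the one-point space.
\end{enumerate}
They also characterize conditional entropy, by replacing condition~4 either with its dual or with an entropic Bayes' rule~\cite[Theorems~8.3 and~9.3]{FP}.

Their proof is the last link in a chain. It reduces the problem to the theorem of Baez, Fritz, and Leinster on deterministic maps~\cite{BFL}, which is in turn deduced from Faddeev's characterization of entropy~\cite{Fa}. The difficulty lies in Faddeev's theorem, where one must show that the entropy $\ell(n)$ assigned to $n$ equally likely points is a multiple of $\log n$. Shannon~\cite{Sh} assumed that $\ell$ is monotone, but this is not among the axioms above. The standard argument first obtains $\ell(n+1)-\frac{n}{n+1}\ell(n)\to0$. It improves this to $\ell(n+1)-\ell(n)\to0$ by a summability theorem of Mercer type, and then applies a theorem of Erd\H{o}s on additive arithmetic functions~\cite{Er,Re}. Accounts are given by Leinster~\cite[Section~2.5]{Le} and by Sobieszek~\cite{So}, who reports finding no easier way through this step. A second route, due to Tverberg~\cite{Tv}, integrates a two-variable functional equation to prove that its solutions are smooth, and then solves a differential equation.

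In this paper, a single inequality does that work. Subtract a multiple of Shannon entropy from the unknown entropy so that the difference vanishes on a fair coin, and let $d(n)$ be the difference on $n$ equally likely points. Then $d(mn)=d(m)+d(n)$, so $d$ vanishes on powers of two. Any other $n$ is a power of two plus a remainder $r<n/2$. The chain rule gives $d(r)$ the weight $r/n$, and so
\[
|d(n)|\le M+\tfrac12|d(r)|,
\]
where $M$ bounds the difference on two-point spaces. Hence $d$ is bounded. Since $d(n^j)=j\,d(n)$, it is zero. No summability theorem, theorem of Erd\H{o}s, or calculus is needed.

The categorical part of the proof also becomes shorter if maps into and out of the one-point space are treated side by side. We find that conditions 0--3 hold precisely when
\[
F(f)=aK(f)+bH(f|p)\qquad\text{for some constants }a,b\ge0
\]
(Theorem~\ref{thm:class}). Each version of condition~4 then says that $b=0$ or that $a=0$. This gives all three theorems of~\cite{FP} under their original hypotheses, with their converses (Theorems~\ref{thm:main} and~\ref{thm:dual}). In particular, the axioms never have to be transported along Bayesian inversion. No result from the references is assumed.

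Several ingredients are borrowed. The axioms and the bloom-shriek factorization are due to Fullwood and Parzygnat, who also apply semi-functoriality to a composite of blooms in~\cite[Section~9]{FP}. The derivation of a chain rule from maps to a point is that of~\cite[Section~5]{BFL}. The use of powers, and the passage from uniform to rational to arbitrary distributions, go back to Shannon~\cite{Sh}. Subtracting a logarithm and arguing along digit expansions appear in R\'enyi's proof of Erd\H{o}s's theorem~\cite{Re}, and it is known from Diderrich's work~\cite{Di} that boundedness can take the place of continuity in characterizing entropy. Our contributions are the displayed inequality, for which we know no earlier source, and the two-sided argument leading to Theorem~\ref{thm:class}.

\section{Stochastic maps and the axioms}

This section collects the definitions that we need from~\cite{FP}. All probability spaces are finite, logarithms are taken in base $2$, and $0\log0=0$. We write $u_n$ for the uniform distribution on $\{1,\dots,n\}$.

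\begin{definition}
The objects of the category $\FinPS$ are the finite probability spaces. A morphism $(X,p)\xstoch{f}(Y,q)$, or \define{stochastic map}, is a family of distributions $f_x=(f_{yx})_{y\in Y}$, indexed by $x\in X$, with $q_y=\sum_xf_{yx}p_x$. Morphisms compose by matrix multiplication. If every $f_x$ is a point mass, we call $f$ \define{deterministic} and regard it as a function. The \define{joint distribution} of $f$ is the distribution $\vartheta(f)_{(x,y)}:=f_{yx}p_x$ on $X\times Y$.

Each $(X,p)$ has exactly one morphism to the one-point space $(\bullet,1)$, its \define{shriek} $\shriek_p$, and exactly one morphism from $(\bullet,1)$, its \define{bloom} $\bloom_p$.
\end{definition}

\begin{definition}
Fix a distribution $p$ on $X$. The \define{convex sum} $\bigoplus_xp_xq^x$ of distributions $q^x$ on sets $Y_x$ is the distribution on $\coprod_xY_x$ giving mass $p_xq^x_y$ to $y\in Y_x$. The convex sum $\bigoplus_xp_xQ^x$ of morphisms $(Y_x,q^x)\xstoch{Q^x}(Z_x,r^x)$ is the morphism from $\bigoplus_xp_xq^x$ to $\bigoplus_xp_xr^x$ whose matrix is block diagonal with blocks $Q^x$.
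\end{definition}

\begin{definition}
A pair $(X,p)\xstoch{f}(Y,q)\xstoch{g}(Z,r)$ is \define{a.e.\ coalescable} if, for each $z\in Z$ and each $x\in X$ with $p_x>0$, at most one $y\in Y$ satisfies $g_{zy}f_{yx}\ne0$.
\end{definition}

\begin{remark}
In~\cite[Definitions~5.1 and~5.15]{FP}, the requirement for such $z$ and $x$ is that the sum $\sum_yg_{zy}f_{yx}$ be equal to one of its terms. As the terms are non-negative, this is the same condition.
\end{remark}

\begin{definition}
By a \define{function} $F:\FinPS\to\BR$ we mean an assignment of a number $F(f)\ge0$ to each morphism $f$. It is called
\begin{enumerate}
\itemsep0pt
\item \define{semi-functorial} if $F(g\circ f)=F(g)+F(f)$ whenever $(f,g)$ is a.e.\ coalescable;
\item \define{convex linear} if $F\big(\bigoplus_xp_xQ^x\big)=\sum_xp_xF(Q^x)$ for all convex sums;
\item \define{continuous} if, for fixed sets $X$ and $Y$, its value on $(X,p)\xstoch{f}(Y,q)$ is jointly continuous in the entries of $p$ and $f$.
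\end{enumerate}
\end{definition}

\section{Faddeev's characterization of entropy}

Here we prove Faddeev's theorem~\cite{Fa}, essentially in the form used in~\cite[Theorem~6]{BFL}. The proof consists of three applications of one identity.

\begin{definition}
A real-valued function $(X,p)\mapsto I(p)$ on finite probability spaces is a \define{Faddeev function} if it is invariant under measure-preserving bijections, is continuous in $p$ for each fixed $X$, and satisfies the \define{chain rule}
\begin{equation}\label{eq:chain}
I\Big(\bigoplus_xp_xq^x\Big)=I(p)+\sum_xp_xI(q^x).
\end{equation}
\end{definition}

\begin{example}
The \define{Shannon entropy} $H(p):=-\sum_xp_x\log p_x$ is a Faddeev function with $H(u_2)=1$. For the chain rule, expand $\log(p_xq^x_y)=\log p_x+\log q^x_y$ wherever $p_xq^x_y>0$.
\end{example}

\begin{theorem}[Faddeev]\label{thm:faddeev}
Every Faddeev function $I$ is equal to $I(u_2)H$.
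\end{theorem}

\begin{proof}
The difference $D:=I-I(u_2)H$ is again a Faddeev function. Put $d(n):=D(u_n)$, so that $d(2)=0$. Cutting $n$ equally likely points into blocks of sizes $n_1,\dots,n_k\ge1$, we obtain from invariance and the chain rule that
\begin{equation}\label{eq:blocks}
d(n)=D\Big(\frac{n_1}{n},\dots,\frac{n_k}{n}\Big)+\sum_{i=1}^k\frac{n_i}{n}\,d(n_i).
\end{equation}

\noindent\underline{\smash{Equal blocks}}: Taking $k$ blocks of size $m$ gives $d(km)=d(k)+d(m)$. Hence $d(m^j)=j\,d(m)$ for all $j\ge0$. In particular, $d(2^j)=0$.

\smallskip
\noindent\underline{\smash{Two blocks}}: By continuity, $M:=\max_{0\le t\le1}|D(t,1-t)|$ is finite. We show by induction that $|d(n)|\le2M$ for all $n\ge1$. This is clear if $n$ is a power of two, including $n=1$. Otherwise $n=2^j+r$ with $0<r<2^j$, so $r/n<1/2$, and \eqref{eq:blocks} gives
\[
|d(n)|=\Big|D\Big(\frac{2^j}{n},\frac rn\Big)+\frac rn\,d(r)\Big|\le M+\frac12\cdot2M=2M.
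\]
Consequently $j\,|d(m)|=|d(m^j)|\le2M$ for all $j$ and $m$, which forces $d=0$.

\smallskip
\noindent\underline{\smash{Arbitrary blocks}}: Now \eqref{eq:blocks} says that $D$ vanishes on every distribution with positive rational entries. These are dense in each simplex, so $D=0$.
\end{proof}

\section{Conditional information loss and conditional entropy}

Next we check that the two information measures satisfy the axioms.

\begin{definition}
For a morphism $(X,p)\xstoch{f}(Y,q)$, the \define{conditional entropy} and the \define{conditional information loss} are, respectively,
\[
H(f|p):=\sum_xp_xH(f_x)\qquad\text{and}\qquad K(f):=H(p)-H(q)+H(f|p).
\]
\end{definition}

Since $\vartheta(f)$ is the convex sum $\bigoplus_xp_xf_x$, the chain rule gives the formulas used in the introduction:
\begin{equation}\label{eq:joint}
H(f|p)=H\big(\vartheta(f)\big)-H(p),\qquad K(f)=H\big(\vartheta(f)\big)-H(q).
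\end{equation}

\begin{proposition}[{\cite[Sections~4--8]{FP}}]\label{prop:converse}
Both $f\mapsto H(f|p)$ and $K$ are non-negative, semi-functorial, convex linear, and continuous.
\end{proposition}

\begin{proof}
Continuity of both, and non-negativity of $H(f|p)$, are clear. By \eqref{eq:joint}, $K(f)$ is the sum of the terms $f_{yx}p_x\log\big(q_y/(f_{yx}p_x)\big)$ with $f_{yx}p_x>0$. These are non-negative because $q_y\ge f_{yx}p_x$.

The difference $H(p)-H(q)$ is additive on all composable pairs. It is convex linear by the chain rule, since the entropy of the weights cancels. So it remains to treat conditional entropy. Its value on $\bigoplus_xp_xQ^x$ is $\sum_x\sum_{y\in Y_x}p_xq^x_yH(Q^x_y)=\sum_xp_xH(Q^x|q^x)$, which is convex linearity.

Finally, let $(f,g)$ be a.e.\ coalescable and let $p_x>0$. The non-zero entries of $(g\circ f)_x$ are then exactly the non-zero products $g_{zy}f_{yx}$, counted with multiplicity. These are also the non-zero entries of $\bigoplus_yf_{yx}g_y$, so
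\[
H\big((g\circ f)_x\big)=H(f_x)+\sum_yf_{yx}H(g_y).
\]
Averaging with the weights $p_x$ gives $H(g\circ f|p)=H(f|p)+H(g|q)$.
\end{proof}

\section{Semi-functoriality, blooms, and shrieks}

In this section, we express a semi-functorial function through its values on blooms and shrieks. The input of a deterministic map determines its output, and we need a name for the opposite property.

\begin{definition}
A morphism $(X,p)\xstoch{f}(Y,q)$ is \define{separating} if, for each $y\in Y$, at most one $x\in X$ satisfies $f_{yx}\ne0$.
\end{definition}

\begin{lemma}\label{lem:potentials}
Let $F:\FinPS\to\BR$ be semi-functorial, and set $I(p):=F(\shriek_p)$ and $J(p):=F(\bloom_p)$. For a morphism $(X,p)\xstoch{f}(Y,q)$, we have
\begin{enumerate}[i)]
\itemsep0pt
\item $F(f)=I(p)-I(q)$ if $f$ is deterministic;
\item $F(f)=J(q)-J(p)$ if $f$ is separating;
\item $F(f)=I\big(\vartheta(f)\big)-I(q)+J\big(\vartheta(f)\big)-J(p)$ in all cases.
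\end{enumerate}
\end{lemma}

\begin{proof}
If $f$ is deterministic, then $(f,\shriek_q)$ is a.e.\ coalescable with composite $\shriek_p$. If $f$ is separating, then $(\bloom_p,f)$ is a.e.\ coalescable with composite $\bloom_q$. This proves i) and ii).

For iii), write $f$ as its bloom-shriek factorization
\[
(X,p)\xstoch{\beta}\big(X\times Y,\vartheta(f)\big)\xrightarrow{\pi_Y}(Y,q),
\qquad \beta_{(x',y)x}:=\delta_{x'x}f_{yx},
\]
where $\pi_Y$ is the projection. The only possible intermediate value between $x$ and $y$ is $(x,y)$, so $F(f)=F(\pi_Y)+F(\beta)$. Now apply i) to the deterministic map $\pi_Y$ and ii) to the separating map $\beta$.
\end{proof}

\section{The characterization of conditional information loss}

We first find all solutions of conditions 0--3, and then impose condition~4.

\begin{theorem}\label{thm:class}
A function $F:\FinPS\to\BR$ is semi-functorial, convex linear, and continuous if and only if there are constants $a,b\ge0$ such that
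\begin{equation}\label{eq:class}
F(f)=aK(f)+bH(f|p)\qquad\text{for all }(X,p)\xstoch{f}(Y,q).
\end{equation}
In that case, $F(\shriek_p)=aH(p)$ and $F(\bloom_p)=bH(p)$ for all $p$.
\end{theorem}

\begin{proof}
A function of the form \eqref{eq:class} has the three properties by Proposition~\ref{prop:converse}, and it has the stated values on shrieks and blooms by \eqref{eq:joint}. Now let $F$ have the three properties. We check that $I$ and $J$ from Lemma~\ref{lem:potentials} are Faddeev functions. They are continuous because $F$ is.

\smallskip
\noindent\underline{\smash{Invariance}}: A measure-preserving bijection $(X,p)\to(Y,q)$ is both deterministic and separating. Since $F\ge0$, items i) and ii) of the lemma give $I(p)\ge I(q)$ and $J(q)\ge J(p)$. The inverse bijection gives the opposite inequalities.

\smallskip
\noindent\underline{\smash{Chain rule}}: Let $s:=\bigoplus_xp_xq^x$. Then $\bigoplus_xp_x\shriek_{q^x}$ is a deterministic map from $s$ to a copy of $p$, and $\bigoplus_xp_x\bloom_{q^x}$ is a separating map in the other direction. Evaluating $F$ on each, first by the lemma and invariance and then by convex linearity, we get
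\[
I(s)-I(p)=\sum_xp_xI(q^x)\qquad\text{and}\qquad J(s)-J(p)=\sum_xp_xJ(q^x).
\]

By Theorem~\ref{thm:faddeev}, $I=aH$ and $J=bH$, where $a:=I(u_2)\ge0$ and $b:=J(u_2)\ge0$. Substituting into item iii) of the lemma and using \eqref{eq:joint} gives \eqref{eq:class}.
\end{proof}

\begin{theorem}[{Fullwood--Parzygnat~\cite[Theorem~8.1]{FP}}]\label{thm:main}
A function $F:\FinPS\to\BR$ equals $aK$ for some $a\ge0$ if and only if it is
\begin{enumerate}
\itemsep0pt
\item semi-functorial,
\item convex linear,
\item continuous, and
\item zero on $\bloom_p$ for every finite probability space $(X,p)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:class}, conditions 1--3 amount to \eqref{eq:class}. Condition~4 then reads $bH(p)=0$ for all $p$, that is, $b=0$.
\end{proof}

\begin{remark}
For Theorem~\ref{thm:main} alone, $J=0$ by hypothesis, so the verifications concerning $J$ can be skipped. The proofs of Lemma~\ref{lem:potentials}~i) and of $I=aH$ involve only deterministic maps. They therefore also prove the Baez--Fritz--Leinster theorem, as stated in~\cite[Theorem~3.10]{FP}.
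\end{remark}

\begin{remark}
The reduction axiom of~\cite{FP} asks that $F(f)=F(\pi_Y)$ for all $f$, with $\pi_Y$ as in the proof of Lemma~\ref{lem:potentials}. Under \eqref{eq:class} we have $F(f)-F(\pi_Y)=bH(f|p)$. So this axiom also means that $b=0$, and it may be used in place of condition~4.
\end{remark}

\section{Two characterizations of conditional entropy}

The other two characterization theorems of~\cite{FP} correspond to the case $a=0$.

\begin{definition}
A \define{Bayesian inverse} of $(X,p)\xstoch{f}(Y,q)$ is a morphism $(Y,q)\xstoch{\overline f}(X,p)$ with $\overline f_{xy}q_y=f_{yx}p_x$ for all $x$ and $y$. The \define{entropic Bayes' rule} for $F$ is the requirement that $F(f)+F(\bloom_p)=F(\overline f)+F(\bloom_q)$ for all such $f$ and $\overline f$.
\end{definition}

\begin{theorem}[{Fullwood--Parzygnat~\cite[Theorems~8.3 and~9.3]{FP}}]\label{thm:dual}
For a function $F:\FinPS\to\BR$, the following are equivalent.
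\begin{enumerate}[(a)]
\itemsep0pt
\item There is a constant $b\ge0$ with $F(f)=bH(f|p)$ for all $(X,p)\xstoch{f}(Y,q)$.
\item $F$ is semi-functorial, convex linear, and continuous, and $F(\shriek_p)=0$ for all $p$.
\item $F$ is semi-functorial, convex linear, and continuous, and it obeys the entropic Bayes' rule.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:class}, it suffices to show that for $F$ as in \eqref{eq:class}, the last condition in each of (b) and (c) means that $a=0$. For (b), this follows from $F(\shriek_p)=aH(p)$. For (c), equation \eqref{eq:joint} gives $F(f)+F(\bloom_p)=(a+b)H\big(\vartheta(f)\big)-aH(q)$. The distributions $\vartheta(f)$ and $\vartheta(\overline f)$ differ only by a swap of coordinates, so
\[
F(f)+F(\bloom_p)-F(\overline f)-F(\bloom_q)=a\big(H(p)-H(q)\big).
\]
This vanishes identically if $a=0$, and it equals $a$ for $f=\shriek_{u_2}$ and $\overline f=\bloom_{u_2}$.
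\end{proof}

\addcontentsline{toc}{section}{\numberline{}References}
\end{document}
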